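# Variable Projection with Linear Amplitudes for Gaussian Peaks of Unknown Width: No Spurious Minima for Exact Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum of $N$ Gaussian peaks with unknown heights, positions and widths is fitted to $m\ge 4N$ samples. For $N\ge2$ the usual variable projection functional can have non-global local minima even for exact data. We replace each height by a linear polynomial and admit arbitrary real quadratic exponents. For exact data every local minimum is then global, without any condition on signs or separation. For arbitrary data, local minima are optimal up to a constant factor on each compact parameter set. For $m\ge 8N+2$ and exact or sufficiently accurate data, a regularized variable projection method with one random trial per iteration converges almost surely to the global minimum from every starting point. The proofs rest on a Haar property of the enlarged model. It also gives existence, uniqueness and an alternation theorem for best uniform approximation, once coalescing peaks are included.

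**Key words:** curve fitting, separable nonlinear least squares, variable projection method, Gaussian peaks, Haar spaces, global convergence

**AMS Subject Classifications:** 65D10, 65K10, 41A30, 41A52

## 1 Introduction

A basic task in the evaluation of spectra is to fit the function

$$\sum_{j=1}^N a_j\,g_{\theta_j}(t),\qquad g_\theta(t):=\exp(\alpha t+\beta t^2),\quad \theta=(\alpha,\beta)\in R^2, \tag{1}$$

to data $(t_i,y_i)$, $t_1<\dots<t_m$, in the least squares sense. We call $\theta$ a *node* and (1) the *classical model*. For $\beta<0$ the function $g_\theta$ is a Gaussian peak with position $-\alpha/(2\beta)$ and variance $-1/(2\beta)$. Nodes with $\beta\ge0$ are admitted throughout.

The variable projection method of Golub and Pereyra [6] eliminates the linear parameters, cf. also Kaufman [11] and Ruhe, Wedin [16]. Böckmann [2] regularized the linear subproblem and let the regularization parameter tend to zero within a trust-region Gauss-Newton iteration. Assuming constant rank and a compact level set, she proved that the gradients tend to zero. Her Example 4 is (1) with $N=2$ and generated data. Both unseparated methods failed on it, and in one case the separated method needed the regularization. This leaves a practical question open: can descent on a projected functional be relied upon to find the peaks which generated the data?

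Recent results on variable projection for peak fitting describe a basin around the solution, cf. Michelena, Ferreira Da Costa, Picheral [13] and Kalra, Ferreira Da Costa, Lee [9]. Global results are available for positive peaks of *known common width*. Schiebinger, Robeva and Recht [17] use a convex program. Balanov and Bendory [1] prove by counting zeros that the population likelihood has no spurious local maxima and that EM converges globally. For unknown widths, Kalai, Moitra and Valiant [8] identify mixtures by an exhaustive search which matches moments.

With unknown widths the classical model does have spurious minima. We show that they are removed by passing to

$$\sum_{j=1}^N (a_j+b_jt)\,g_{\theta_j}(t). \tag{2}$$

The new parameters are linear, so the reduced problem still has dimension $2N$. We prove the following.

i) For $m\ge4N$ the projected functional of (2) extends continuously to coalescing nodes. For exact data each of its local minimizers has zero residual. For arbitrary data the residual is at most a constant times the data error. The constant depends only on $N$, the sample points and a compact set containing the true and the fitted nodes (Theorem 4.1).

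ii) In the uniform norm on an interval, every continuous function has exactly one best approximation by the functions (2) and their confluent limits. It is characterized by alternation, and there are no other local best approximations (Theorem 4.2).

iii) For $m\ge8N+2$ and exact or sufficiently accurate data, a regularized variable projection method converges almost surely to the global minimum from every start. Neither constant rank nor a compact level set is assumed. Each iteration includes one random trial. In this trial a node moves by less than a prescribed distance, which may be arbitrarily small, unless it has left a prescribed disc, which may be arbitrarily large (Theorem 5.1).

iv) For $N\ge2$ and any $m\ge4N$ sample points, the classical model has a spurious local minimum for suitable exact data (Theorem 6.1). Nevertheless, for $m\ge 8N+2$ and small data errors, the method in iii) followed by Gauss-Newton steps finds its global least squares solution (Theorem 6.2).

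Several ingredients are borrowed. The induction on the variances in Lemma 3.1 adapts the argument by which $2p-2$ zeros are obtained for combinations of $p$ Gaussians in [8]. Our observation is that the linear factors double the dimension and cost only one more zero. Adding derivatives to a dictionary is a familiar device, cf. Ekanadham, Tranchina, Simoncelli [5]. The passage from Haar tangent spaces to alternation follows Rice [15], Meinardus, Schwedt [12] and Braess [3]. The counterexample uses Pearson's observation [14] that five moments do not determine two Gaussians, in the coordinates of Hardt and Price [7].

## 2 The Method of Variable Projection with Linear Amplitudes

Let $\Pi_d$ be the space of real polynomials of degree at most $d$. Let $x=(\theta_1,\dots,\theta_p)$ be a tuple of nodes in which $\theta$ occurs $p_\theta$ times. Put

$$V(x):=\bigoplus_{\theta}\Pi_{2p_\theta-1}\,g_\theta,\qquad M_p:=\bigcup_{x\in R^{2p}}V(x),\qquad M_0:=\{0\}. \tag{3}$$

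The sum is direct, as the growth for $t\to+\infty$ shows. Hence $\dim V(x)=2p$. For distinct nodes $V(x)$ consists of the functions (2). We write $(x,x')$ for the concatenation of two tuples, so that $V(x)+V(x')\subset V(x,x')$.

The *order* of $u\in M_N$ is the least $p$ with $u\in M_p$. The corresponding tuple $x(u)$ is unique up to numbering, and $u\in V(x)$ if and only if $x(u)$ is a subtuple of $x$.

Let $I:=[t_1,t_m]$ and $Eu:=(u(t_1),\dots,u(t_m))^T$. Vector norms are Euclidean. We shall use the fact that

$$\operatorname{span}\{Eg_\theta:\theta\in\Omega\}=R^m\quad\text{for every nonempty open }\Omega\subset R^2. \tag{4}$$

It holds because the functions $\alpha\mapsto e^{\alpha t_i}$ are linearly independent on every interval.

Let $P(x)$ be the orthogonal projector onto $EV(x)$. The reduced problem is

$$\min\{r(x):x\in R^{2N}\},\qquad r(x):=\tfrac12\|G(x)\|^2,\quad G(x):=y-P(x)y. \tag{5}$$

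The data are *exact* if $y=Eu^*$ for some $u^*\in M_N$. This includes all data generated by (1).

The confluent functions in (3) are never needed for computation. Let $\Phi(x)$ be the $m\times2N$ matrix with columns $Eg_{\theta_j}$ and $E(tg_{\theta_j})$. Following [2], we work for $\varepsilon>0$ with

$$f(x,\varepsilon):=\tfrac12\big\|y-\Phi(\Phi^T\Phi+\varepsilon\,\mathrm{Id})^{-1}\Phi^Ty\big\|^2,\qquad \Phi=\Phi(x). \tag{6}$$

The residual in (6) equals $\varepsilon(\Phi\Phi^T+\varepsilon\,\mathrm{Id})^{-1}y$, and the range of $\Phi(x)$ lies in $EV(x)$. Therefore

$$r(x)\le f(x,\varepsilon_1)\le f(x,\varepsilon_2)\qquad(0<\varepsilon_1\le\varepsilon_2). \tag{7}$$

For $m\ge2N$ and distinct nodes, $\Phi(x)$ has full rank by Lemma 3.1 below. On the set of such tuples $r$ is the usual variable projection functional of (2), and $f(\cdot,\varepsilon)\to r$ locally uniformly as $\varepsilon\to0$.

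## 3 Preliminaries

Let $D=d/dt$ and $\gamma_v(t):=(2\pi v)^{-1/2}e^{-t^2/(2v)}$. The Hermite polynomial $H_\nu(s):=e^{-D^2/2}s^\nu$ has $\nu$ simple real zeros. By $S(u)$ we denote the number of sign changes of $u$ on $R$. It is lower semicontinuous under pointwise convergence. For bounded piecewise continuous $w$ we have the variation diminishing property

$$S(\gamma_v*w)\le S(w), \tag{8}$$

cf. Schoenberg [18] or Karlin [10].

**Lemma 3.1** *A nonzero function $u\in M_p$ has at most $2p-1$ real zeros, counted with multiplicity.*

**Proof:** After multiplication by $e^{-ct^2}$ all nodes have $\beta<0$. Then

$$u=\sum_\theta Q_\theta(D)\gamma_{v_\theta}(\cdot-\mu_\theta),\qquad Q_\theta\in\Pi_{2p_\theta-1}. \tag{9}$$

*Step 1.* We show $S(u)\le2p-1$ for $u=\sum_{j=1}^p(a_j+b_jD)\gamma_{v_j}(\cdot-\mu_j)$ by induction. The case $p=1$ is clear. By lower semicontinuity we may perturb the parameters, so let $v_p<v_j$ for $j<p$. Put

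$$w:=\sum_{j<p}(a_j+b_jD)\gamma_{v_j-v_p}(\cdot-\mu_j).$$

Then $S(w)\le2p-3$. We may assume that $w\ne0$, that $(a_p,b_p)\neq0$ and, after perturbing $\mu_p$, that $w(\mu_p)\ne0$.

Obtain $w_h$ from $w$ by adding $a_p/(2h)+b_p/h^2$ on $[\mu_p-h,\mu_p)$ and $a_p/(2h)-b_p/h^2$ on $[\mu_p,\mu_p+h)$. For small $h$ the function $w_h$ has constant sign on each of these two intervals. Immediately to the left and to the right of their union it has the sign of $w(\mu_p)$. The number of new sign changes is thus even and at most three, so $S(w_h)\le2p-1$. Since $\gamma_{v_p}*w_h\to u$ pointwise as $h\to0$, the claim follows from (8).

*Step 2.* The divided differences of $s\mapsto e^{st}$ at $0,0,h,h,2h,2h,\dots$ tend to $1,t,t^2/2!,\dots$ as $h\to0$. Hence every function (9) is a pointwise limit of functions treated in Step 1. Thus $S(u)\le2p-1$ on all of $M_p$.

*Step 3.* Let $U(t,\tau)$ arise from (9) by replacing each $v_\theta$ by $v_\theta-\tau$. For small $|\tau|$ it is analytic and satisfies $U_\tau=-U_{tt}/2$. If $u(t)=c(t-t_0)^\nu+\dots$ with $c\ne0$, Taylor expansion gives

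$$\tau^{-\nu/2}U(t_0+\sqrt\tau s,\tau)\to cH_\nu(s)\qquad(\tau\downarrow0).$$

A zero of multiplicity $\nu$ therefore produces $\nu$ nearby sign changes of $U(\cdot,\tau)\in M_p$. Step 2 completes the proof. □

Thus $V(x)$ is an extended Haar space of dimension $2p$. In particular $E$ is injective on it if $m\ge2p$. Given at most $2p-1$ points of $I$, some element of $V(x)$ has simple zeros at these points and no other zero in $I$. It is obtained by prescribing the remaining zeros outside $I$.

By Lemma 3.1 there is also a unique basis $e_0(x),\dots,e_{2p-1}(x)$ of $V(x)$ whose derivatives at $t=0$ satisfy $D^ie_j(x)(0)=\delta_{ij}$ for $0\le i<2p$. The next lemma shows that the limit of $V(x)$ does not depend on the way in which nodes coalesce.

**Lemma 3.2** *The functions $e_j(x)$ depend continuously on $x\in R^{2p}$, with respect to locally uniform convergence in the complex plane. For $m\ge2p$ the projector $P(x)$ is continuous.*

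**Proof:** The operator $D-\alpha_j-2\beta_jt$ lowers the degree of the polynomial factor of $g_{\theta_j}$. It raises the degree of any other factor by at most one. We apply it $2^jp$ times, for $j=1,\dots,p$ in turn. Before the $j$-th stage all degrees are at most $2^jp-1$. Hence $V(x)$ is annihilated by

$$L_x=(D-\ell_d)\cdots(D-\ell_1), \tag{10}$$

where $d$ depends only on $p$ and each $\ell_i$ is one of the polynomials $\alpha_j+2\beta_jt$.

For $u\in V(x)$ put $z_0=u$ and $z_i=(D-\ell_i)z_{i-1}$. The vector $z=(z_0,\dots,z_{d-1})$ solves $z_{i-1}'=\ell_iz_{i-1}+z_i$ with $z_d=0$. With $\rho=\max\|\theta_j\|$, Gronwall's inequality on rays gives, for complex $t$,

$$|u(t)|\le\|z(0)\|\exp\big((1+\rho)|t|+\rho|t|^2\big). \tag{11}$$

First let $x^n\to(0,\dots,0)$ and $u_n\in V(x^n)$, and suppose that the corresponding vectors $z^n(0)$ converge. By continuous dependence for linear systems, $u_n$ tends locally uniformly to a polynomial $Q$. It is nonzero if $\lim z^n(0)\neq0$. We claim that $Q\in\Pi_{2p-1}$.

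Fix $v>0$ and put, for large $n$,

$$w_n(s):=\frac1{2\pi}\int_R u_n(\mathrm i\xi)\,e^{-v\xi^2/2-\mathrm i\xi s}\,d\xi .$$

This transformation maps $t^ig_\theta$ to $(-D)^i\gamma_{v+2\beta}(\cdot-\alpha)$, so $w_n\in M_p$. By (11) and dominated convergence, $w_n\to Q(-D)\gamma_v$ pointwise. Hence $S(Q(-D)\gamma_v)\le2p-1$. If $Q$ has degree $\nu$ and leading coefficient $c$, then

$$v^{\nu/2}\,\frac{Q(-D)\gamma_v}{\gamma_v}(\sqrt v\,s)\to cH_\nu(s)\qquad(v\downarrow0).$$

Therefore $\nu\le2p-1$, as claimed.

Now take $u_n=e_j(x^n)$. If $z^n(0)$ were unbounded, a normalized subsequence would tend to a nonzero element of $\Pi_{2p-1}$ with a $2p$-fold zero at $0$. So $z^n(0)$ is bounded. Every limit of a subsequence lies in $\Pi_{2p-1}$ and must equal $t^j/j!$. Thus $e_j(x^n)\to t^j/j!$.

For a general sequence $x^n\to x$, group the entries according to their limit $\theta$, and divide the functions of each group by $g_\theta$. The case just treated yields bases of $V(x^n)$ converging to a basis of $V(x)$. Their matrices of derivatives at $0$ converge to a nonsingular matrix. Hence $e_j(x^n)\to e_j(x)$. The last assertion follows from the injectivity of $E$. □

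The parametrization (2) is singular where some $b_j$ vanishes or nodes coincide. Nevertheless a full Haar space of directions is available there.

**Lemma 3.3** *Let $u\in M_N$ have order $p$, and let $x=x(u)$. Let $x'$ be a tuple of $N-p$ nodes not occurring in $x$, and let $d\in V(x,x,x')$. Then for small $s>0$ there are tuples $x_s\to x$ and functions $u_s\in V(x_s,x')$ with*

$$u_s=u+sd+o(s)\qquad\text{uniformly on }I. \tag{12}$$

**Proof:** We have $V(x,x,x')=V(x,x)\oplus V(x')$, and $s$ times the component of $d$ in $V(x')$ can simply be added. So let $p\ge1$ and $d\in V(x,x)$.

Identify a node with the complex number $\alpha+\mathrm i\beta$, and an unordered $p$-tuple with the monic polynomial having these roots. This parametrizes the unordered tuples homeomorphically by the coefficients $c\in R^{2p}$. By Lemma 3.2 the map

$$U(c,\lambda):=\sum_j\lambda_je_j(x_c),\qquad(c,\lambda)\in R^{4p},$$

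is continuous. Let $u=U(c^0,\lambda^0)$.

On a neighbourhood of $(c^0,\lambda^0)$ all values of $U$ have order $p$. Otherwise Lemma 3.2, applied to subtuples of length $p-1$, would give $u\in M_{p-1}$. A function of order $p$ determines its tuple, so $U$ is injective on this neighbourhood.

Put $\Lambda w:=(D^iw(0))_{0\le i<4p}$. Differences of values of $U$ lie in $M_{2p}$. By Lemma 3.1, $\Lambda\circ U$ is therefore injective on the neighbourhood as well. By Brouwer's theorem on invariance of domain it is a homeomorphism onto an open subset of $R^{4p}$.

For small $s$ we thus find $u_s\in V(x_s)$ with $\Lambda u_s=\Lambda u+s\Lambda d$, where $x_s\to x$ after suitable numbering. Since $u_s-u\in V(x_s,x)$, Lemma 3.2 gives

$$\frac{u_s-u}{s}=\sum_{i<4p}D^id(0)\,e_i(x_s,x)\longrightarrow\sum_{i<4p}D^id(0)\,e_i(x,x)=d.\qquad\Box$$

It remains to describe nodes which tend to infinity. A very narrow peak, for example, can still affect a few samples.

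**Definition 3.1** *A function $v$ is called a regular part of $\zeta\in R^m$ if, for some $\kappa\in\{0,\dots,N\}$, we have $v\in M_{N-\kappa}$ and $\zeta-Ev$ has at most $4\kappa+2$ nonzero entries.*

**Lemma 3.4** *Let $x^n=(\hat x^n,\check x^n)\in R^{2N}$, where $\hat x^n\to\hat x$ and each of the $\kappa$ nodes of $\check x^n$ tends to infinity. Let $u_n=v_n+w_n$ with $v_n\in V(\hat x^n)$ and $w_n\in V(\check x^n)$.*

i) *If $u_n$ is uniformly bounded on $I$, then along a subsequence $v_n\to v\in V(\hat x)$ uniformly on $I$ and $u_n\to v$ weakly in $L^2(I)$.*

ii) *If $m\ge4N$ and $Eu_n\to\zeta$, then along a subsequence $v_n\to v\in V(\hat x)$ uniformly on $I$, and $v$ is a regular part of $\zeta$.*

iii) *If $m\ge8N+2$, every vector has at most one regular part.*

**Proof:** We first establish two facts about arbitrary sequences $w_n\in V(\check x^n)$.

(A) *If $w_n$ is bounded in $L^2(J)$ for a compact interval $J$, then $w_n\to0$ weakly.*

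Let $w$ be the weak limit of a subsequence. Divide each factor of the operator (10) for $\check x^n$ by the norm of its node. Along a further subsequence the directions of the nodes converge. The coefficients of the resulting operators $L_n$ then tend to those of multiplication by a nonzero polynomial $Q$. For every test function $\varphi$ in the interior of $J$,

$$0=\int w_nL_n^*\varphi\longrightarrow\int wQ\varphi .$$

Hence $w=0$.

(B) *If $Ew_n\to z$, then $z$ has at most $4\kappa+2$ nonzero entries.*

Choose $0<c_1<c_2$ such that all positive entries of $z$ lie in $(c_1,c_2)$. Consider the gaps between consecutive sample points belonging to positive entries. By (A), for large $n$ the function $w_n$ leaves $[c_1,c_2]$ in every gap. Each gap thus contains two zeros of $w_n-c_1$ or two zeros of $w_n-c_2$.

Both functions are nonzero elements of $M_{\kappa+1}$. By Lemma 3.1 each accounts for at most $\kappa$ gaps. So there are at most $2\kappa+1$ positive entries. The same holds for the negative entries.

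Now let $\sigma_n$ be the norm of the coordinates of $v_n$ in the basis $e_j(\hat x^n)$. Suppose that $\sigma_n\to\infty$ along a subsequence, which requires $\kappa<N$. By Lemma 3.2 we may assume $v_n/\sigma_n\to\tilde v\in V(\hat x)$ with $\tilde v\neq0$.

In case i) we obtain $w_n/\sigma_n\to-\tilde v$ on $I$, contrary to (A). In case ii) we obtain $Ew_n/\sigma_n\to-E\tilde v$. Then (B) and Lemma 3.1 give

$$m\le(4\kappa+2)+2(N-\kappa)-1<4N,$$

again a contradiction. So $\sigma_n$ is bounded, and a subsequence of $v_n$ converges. Assertions i) and ii) follow from (A) and (B).

For iii), let $v\ne v'$ be regular parts with numbers $\kappa,\kappa'$. Then $\kappa+\kappa'\le2N-1$. Counting the zeros of $v-v'$ gives

$$m-4(\kappa+\kappa')-4\le4N-2(\kappa+\kappa')-1,$$

so that $m\le8N+1$. □

## 4 Local and Global Minima

For $m\ge 4N$ and $x,x^*\in R^{2N}$ put

$$\sigma(x,x^*):=\min\{\|P(x,x)\zeta\|:\zeta\in EV(x,x^*),\ \|\zeta\|=1\}. \tag{13}$$

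**Theorem 4.1** *Let $m\ge4N$. The function $\sigma$ is continuous and positive, and $\sigma(x,x)=1$. Every local minimizer $x$ of $r$ satisfies*

$$\|G(x)\|\le\frac{\|y-Eu^*\|}{\sigma(x,x^*)}\qquad\text{for all }x^*\in R^{2N},\ u^*\in V(x^*). \tag{14}$$

*In particular, if $y=Eu^*$ with $u^*\in M_N$, then every local minimizer has zero residual, and the fitted function is $u^*$.*

**Proof:** Continuity follows from Lemma 3.2, and $\sigma(x,x)=1$ is clear.

Let $0\ne d\in V(x,x^*)$. It has at most $4N-1$ zeros. Choose $\tilde d\in V(x,x)$ whose zeros in $I$ are simple and are exactly the zeros of odd multiplicity of $d$ in $I$. Then $d\tilde d$ has constant sign on $I$ and vanishes only where $d$ does. Since $m\ge4N$, we obtain $(Ed)^TE\tilde d\neq0$. Hence $\sigma>0$.

Let $x$ be a local minimizer, and write $G:=G(x)=y-Eu$ with $u\in V(x)$. We claim that

$$P(x,x)G=0. \tag{15}$$

*Case 1: $u$ has order $N$.* For $d\in V(x,x)$, Lemma 3.3 gives

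$$r(x_s)\le r(x)-s\,G^TEd+o(s).$$

Applying this to $d$ and $-d$ proves (15).

*Case 2: $u$ has order less than $N$.* Some entry $\theta_j$ of $x$ is not needed to represent $u$. If we replace it by a nearby node $\theta$, all functions $u+cg_\theta$ are admissible. Thus $G^TEg_\theta=0$ for all $\theta$ near $\theta_j$. By (4), $G=0$.

Now put $P=P(x,x)$, $\sigma=\sigma(x,x^*)$, $e=y-Eu^*$ and $\zeta=E(u^*-u)$. Then $G=\zeta+e$, and (15) gives $P\zeta=-Pe$. By (13) and the Cauchy-Schwarz inequality,

$$\|G\|\le\|\zeta-P\zeta\|+\|e-Pe\|\le\frac{\sqrt{1-\sigma^2}}{\sigma}\|Pe\|+\|e-Pe\|\le\frac{\|e\|}{\sigma}.$$

If $e=0$, then $E(u^*-u)=0$, and $u=u^*$ by Lemma 3.1. □

If the nodes of $x$ and $x^*$ lie in a compact set $K$, the factor $1/\sigma$ is bounded independently of the amplitudes and of the distances between nodes. The bound tends to $1$ when $K$ shrinks to a point.

If the nodes are distinct and all $b_j\ne0$, stationarity already implies (14). Indeed, $G$ is then orthogonal to the samples of $g_{\theta_j}$ multiplied by $1$, $t$, $t(a_j+b_jt)$ and $t^2(a_j+b_jt)$. This is (15).

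In the uniform norm no assumption on the data is needed. For a positive continuous function $W$ on $I$ let $\|w\|_W:=\max_I|w|/W$.

**Theorem 4.2** *Every $Y\in C(I)$ has exactly one best approximation from $M_N$ in the norm $\|\cdot\|_W$. For $x\in R^{2N}$ and $u\in V(x)$ of order $p$, the following are equivalent.*

i) *There is a neighbourhood of $x$ such that $\|Y-u\|_W\le\|Y-u'\|_W$ for all $x'$ in it and all $u'\in V(x')$.*

ii) *Either $Y=u$, or $(Y-u)/W$ attains its maximum modulus with alternating signs at $2N+2p+1$ points of $I$.*

iii) *$u$ is the unique best approximation to $Y$ from $M_N$.*

**Proof:** Suppose that ii) fails. Number the entries so that $x=(x(u),x'')$. Choose $x'$ arbitrarily close to $x''$ with nodes not occurring in $x(u)$. The space $T=V(x(u),x(u),x')$ has dimension $2N+2p$.

At most $2N+2p-1$ points separate the extremal points of $(Y-u)/W$ into groups of constant sign. So some $d\in T$ has the strict sign of $Y-u$ at every extremal point. For small $s$ the functions (12) satisfy $\|Y-u_s\|_W<\|Y-u\|_W$. Hence i) fails.

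Let ii) hold with $Y\neq u$, and let $u'\in M_N$ be at least as good as $u$. Then $u'-u\in M_{N+p}$ alternates weakly in sign at $2N+2p+1$ points. It therefore has at least $2N+2p$ zeros counted with multiplicity, and $u'=u$ by Lemma 3.1. This proves iii). The case $Y=u$ and the implication from iii) to i) are clear.

For existence, take a minimizing sequence $u_n$, and let $\lambda$ be the infimum. We may assume that each node converges or tends to infinity. By Lemma 3.4 i), a subsequence converges weakly to some $v\in M_N$. For each $\lambda'>\lambda$ the set $\{w:|Y-w|\le\lambda'W\}$ is closed and convex in $L^2(I)$, and so contains $v$. Thus $v$ is a best approximation. It is unique by the equivalence just proved. □

## 5 Algorithm: Statement and Convergence

Theorem 4.1 does not exclude stationary points at which some $b_j$ vanishes or nodes coincide. We therefore add a random trial to the regularized iteration, as in the search methods of Solis and Wets [19].

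**Algorithm 5.1**

step 0 Choose $x^0\in R^{2N}$, $\Delta>0$, $\rho_0>0$, a continuous positive probability density $q$ on $R^2$, and a nonincreasing sequence $\varepsilon_k>0$ with limit $0$. Set $k:=0$.

step 1 Draw the nodes of a trial point $\tilde x^k$ independently. If $\|\theta_j^k\|\le\rho_0$, draw $\tilde\theta_j^k$ uniformly from the disc of radius $\Delta$ about $\theta_j^k$. Otherwise draw it from $q$.

step 2 Of $x^k$ and $\tilde x^k$, select one with the smaller value of $f(\cdot,\varepsilon_k)$.

step 3 From this point perform any finite number of steps which do not increase $f(\cdot,\varepsilon_k)$, for example the derivative-free trust-region Gauss-Newton steps of [2]. Call the result $x^{k+1}$, set $k:=k+1$ and go to step 1.

No relation between $\varepsilon_k$, $\Delta$ and the difference steps is required. We first show that a node at infinity cannot trap the other nodes.

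**Lemma 5.1** *Let $m\ge8N+2$ and $y=Eu^*$ with $u^*\in M_N$. Let $x^n\to\bar x$ in $(R^2\cup\{\infty\})^N$ and $r(x^n)\to\phi$. Put $J:=\{j:\bar\theta_j\ne\infty\}$. Suppose that*

$$r(x)\ge\phi\quad\text{whenever }\|\theta_j-\bar\theta_j\|<\Delta\text{ for all }j\in J. \tag{16}$$

*Then $\phi=0$.*

**Proof:** Assume $\phi>0$. Let $u_n\in V(x^n)$ be the least squares fits. We may assume $y-Eu_n\to G$, where $\frac12\|G\|^2=\phi$. The set

$$Z:=\{\zeta\in R^m:|y_i-\zeta_i|=|G_i|\text{ for all }i\}$$

is finite. By Lemma 3.4 iii), the regular parts of its elements have only finitely many nodes altogether. Choose $\rho\in(0,\Delta)$ such that none of these nodes has distance exactly $\rho$ from any $\bar\theta_j$, $j\in J$. Put

$$X:=\{x\in R^{2N}:\|\theta_j-\bar\theta_j\|\le\rho\text{ for }j\in J\},\qquad W_n:=|u^*-u_n|+1/n .$$

For each large $n$ we minimize $\|u^*-u\|_{W_n}$ over $u\in V(x)$, $x\in X$. The infimum is at most $1$, since $x^n\in X$. It is attained by the existence argument of Theorem 4.2: only entries outside $J$ can escape, and in the limit they may be replaced by arbitrary nodes. Let $u_n'\in V(\xi^n)$, $\xi^n\in X$, be a minimizer.

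By (16), $u_n'\ne u^*$. Theorem 4.2 with $Y=u^*$ shows that $\xi^n$ is not an interior point of $X$. Along a subsequence there is thus a fixed $j\in J$ for which the $j$-th entry of $\xi^n$ has distance $\rho$ from $\bar\theta_j$. Moreover,

$$|y_i-u_n'(t_i)|\le|y_i-u_n(t_i)|+1/n,\qquad\tfrac12\|y-Eu_n'\|^2\ge\phi .$$

Hence a subsequence of $Eu_n'$ tends to some $\zeta\in Z$.

We may assume that each entry of $\xi^n$ converges or escapes. Lemma 3.4 ii) gives $u_n'=v_n+w_n$ with $v_n\to v$ along a subsequence, where $v$ is the regular part of $\zeta$. By the choice of $\rho$, the limit of the $j$-th entry is not a node of $v$.

Let $\|\theta-\bar\theta_j\|\le\rho$ and $c\in R$. In $\xi^n$ replace the convergent entries by their limits, and then the $j$-th entry by $\theta$. The resulting tuple lies in $X$, and its space contains $v+cg_\theta+w_n$. Letting $n\to\infty$ in (16), we get

$$\tfrac12\|y-\zeta-cEg_\theta\|^2\ge\phi=\tfrac12\|y-\zeta\|^2 .$$

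So $y-\zeta$ is orthogonal to $Eg_\theta$ for all $\theta$ in a disc. By (4), $y=\zeta$, which contradicts $\phi>0$. □

**Lemma 5.2** *Let $m\ge8N+2$ and $y=Eu^*$, where $u^*$ has order $N$. If $r(x^n)\to0$, then $x^n\to x(u^*)$ up to numbering.*

**Proof:** Consider a subsequence along which every entry converges or escapes. The fits satisfy $Eu_n\to Eu^*$. Lemma 3.4 ii) gives a regular part $v\in V(\hat x)$ of $Eu^*$, and iii) gives $v=u^*$. Since $u^*$ has order $N$, no entry escapes and $\hat x=x(u^*)$ up to numbering. □

**Theorem 5.1** *Let $m\ge8N+2$ and $u^*\in M_N$. For every starting point, Algorithm 5.1 has the following properties.*

i) *If $y=Eu^*$, then $f(x^k,\varepsilon_k)\to0$ almost surely. If $u^*$ has order $N$, then also $x^k\to x(u^*)$ up to numbering.*

ii) *Let $u^*$ have order $N$. There is $\delta>0$, depending only on $u^*$, the sample points, $\Delta$ and $\rho_0$, such that the following holds for $\|y-Eu^*\|\le\delta$. The function $r$ attains its minimum. Almost surely $\{x^k\}$ is bounded, $f(x^k,\varepsilon_k)\to\min r$, and every accumulation point is a global minimizer of $r$.*

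**Proof:** For $\|\theta\|\le\rho_0$ let $\mathcal N(\theta)$ be the open disc of radius $\Delta$ about $\theta$. For all other $\theta\in R^2\cup\{\infty\}$ let $\mathcal N(\theta)=R^2$. On the compact metrizable space $(R^2\cup\{\infty\})^N$ put

$$\mathcal N(\bar x):=\prod_j\mathcal N(\bar\theta_j),\qquad\psi(\bar x):=\inf_{\mathcal N(\bar x)}r .$$

Any sequence in $R^{2N}$ tending to $\bar x$ eventually lies in $\mathcal N(\bar x)$. Call $\bar x$ *terminal* if $r(x^n)\to\psi(\bar x)$ for some such sequence.

By (7), the numbers $\phi_k:=f(x^k,\varepsilon_k)$ satisfy

$$r(x^k)\le\phi_k,\qquad\phi_{k+1}\le\min\{\phi_k,f(\tilde x^k,\varepsilon_k)\}. \tag{17}$$

They decrease to a limit $\phi$. We claim that, for any data, almost surely

$$\text{every accumulation point }\bar x\text{ is terminal and }\psi(\bar x)=\phi. \tag{18}$$

We use the conditional Borel-Cantelli lemma, cf. Durrett [4]: almost surely, adapted events occur infinitely often if the sum of their conditional probabilities diverges. Apply it to the events $\tilde x^k\in B$, simultaneously for all closed balls $B$ with rational centre and radius.

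Let $\bar x$ be an accumulation point. Let $B\subset\mathcal N(\bar x)$ be such a ball, consisting of tuples with distinct nodes. Along a subsequence with $x^k\to\bar x$, the conditional probability of $\tilde x^k\in B$ is eventually bounded away from zero. So $\tilde x^k\in B$ infinitely often.

Since $f(\cdot,\varepsilon_k)\to r$ uniformly on $B$, (17) gives $\phi\le\max_Br$. The function $r$ is continuous and tuples with distinct nodes are dense, so $\phi\le\psi(\bar x)$. Along the same subsequence we eventually have $\psi(\bar x)\le r(x^k)\le\phi_k$. This proves (18).

For exact data, Lemma 5.1 shows that $\psi=0$ at every terminal point. Assertion i) follows from (17), (18) and Lemma 5.2.

For ii), let $y^n\to y^*:=Eu^*$, and let $\bar x^n$ be terminal for $y^n$ with $\bar x^n\to\bar x$. Mark the functions belonging to $y^n$ and $y^*$ by the subscripts $n$ and $*$. Then $r_n\to r_*$ uniformly. Choose $x^n\in R^{2N}$ within distance $1/n$ of $\bar x^n$ such that $r_n(x^n)\le\psi_n(\bar x^n)+1/n$.

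Every $x\in\mathcal N(\bar x)$ lies in $\mathcal N(\bar x^n)$ for large $n$. Hence $\limsup r_*(x^n)\le\psi_*(\bar x)$, and $\bar x$ is terminal for $y^*$. By Lemmas 5.1 and 5.2, $\bar x=x(u^*)$ up to numbering.

Consequently there is $\delta>0$ such that, for $\|y-y^*\|\le\delta$, the nodes of every terminal point are finite and, suitably numbered, have distance less than $\Delta/2$ from those of $x(u^*)$. After reducing $\delta$, the same holds for every $x$ with $r(x)\le\delta^2/2$. This follows from Lemma 5.2, because $r_*(x)\le2\delta^2$ for such $x$.

The level set $\{r\le\delta^2/2\}$ is thus compact, and it contains $x(u^*)$. So $r$ attains its minimum. For every terminal $\bar x$, a renumbered global minimizer lies in $\mathcal N(\bar x)$. Therefore $r(\bar x)=\psi(\bar x)=\min r$, and ii) follows from (18). □

## 6 Comparison with the Classical Model

Let $\Phi_c(x)$ be the matrix with columns $Eg_{\theta_j}$. The projected functional of (1) is

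$$r_c(x):=\tfrac12\|G_c(x)\|^2,\qquad G_c(x):=y-\Phi_c(x)\Phi_c(x)^+y .$$

Clearly $r\le r_c$. We first show that Theorem 4.1 fails for $r_c$, however the sample points are chosen.

**Theorem 6.1** *Let $N\ge2$, and let any $m\ge4N$ sample points be given. There is a sum $u^*$ of $N$ Gaussian peaks with positive heights such that, for $y=Eu^*$, the function $r_c$ has a local minimizer with nonzero residual. The fit at this minimizer consists of $N$ distinct Gaussian peaks with positive heights.*

**Proof:** We begin with two different pairs of peaks having the same Taylor polynomial of degree five. For $0\le s<1/\sqrt6$ put

$$c=(1-6s^2)^{-1/3},\qquad A=\tfrac12c^2(1-6s^2),\qquad B=c(1-3s),\qquad\Gamma=cs .$$

Let $z_1<0<z_2$ be the roots of $z^2=Bz+A$. Let $a_1,a_2>0$ satisfy $a_1+a_2=1$ and $a_1z_1+a_2z_2=0$. This two-point distribution has the cumulants

$$k_2=A,\qquad k_3=AB,\qquad k_4=AB^2-2A^2,\qquad k_5=AB^3-8A^2B .$$

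Define

$$U^{(s)}(t):=e^{-At^2/2}\sum_{j=1}^2a_j\exp\big(z_j(t+\Gamma t^2/2)\big). \tag{19}$$

The derivatives of $\log U^{(s)}$ at $0$ of orders $0,1,2$ vanish. Those of orders $3,4,5$ are

$$k_3+3\Gamma k_2=\tfrac12,\qquad k_4+6\Gamma k_3+3\Gamma^2k_2=0,\qquad k_5+10\Gamma k_4+15\Gamma^2k_3=-\tfrac32\chi(s),$$

where

$$\chi(s)=(1-s-2s^2-2s^3)(1-6s^2)^{-2/3}.$$

We have $\chi(0)=1$, $\chi'(0)=-1$ and $\chi(s)\to+\infty$ as $s\to1/\sqrt6$. So $\chi(s^*)=1$ for some $s^*>0$. Then $U^{(0)}$ and $U^{(s^*)}$ agree to fifth order at $0$. The two values of $\beta$ are equal for $U^{(0)}$ and different for $U^{(s^*)}$.

For $\pi\in R^6$ let $U_\pi$ be the two-term function (1) with heights and nodes $\pi$. Let $T(\pi)\in\Pi_5$ be its Taylor polynomial. Let $\pi^0$ and $\pi^*$ belong to $U^{(0)}$ and $U^{(s^*)}$, so that $T(\pi^0)=T(\pi^*)$. By Rolle's theorem a nonzero element of $\Pi_2e^{z_1t}+\Pi_2e^{z_2t}$ has at most five real zeros, counted with multiplicity. Hence the Jacobian of $T$ at $\pi^0$ is nonsingular, and $T$ is injective near $\pi^0$.

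Fix distinct nodes $\theta_0,\theta_3^0,\dots,\theta_N^0$ with $\beta<0$. For $0<h\le1$ and $\omega=(\pi,(a_j,\theta_j)_{j\ge3})\in R^{3N}$ put

$$u_{\omega,h}(t):=g_{\theta_0}(t)\,U_\pi(ht)+\sum_{j\ge3}a_jg_{\theta_j}(t).$$

For fixed $h$ this is an invertible affine reparametrization of (1). Let $\omega^0$ and $\omega^*$ consist of $\pi^0$ and $\pi^*$, respectively, and of the pairs $(1,\theta_j^0)$. Take $u^*=u_{\omega^*,h}$.

Let $\Omega$ be a small closed ball about $\omega^0$, independent of $h$. Uniformly for $\omega\in\Omega$ and $t\in I$,

$$u_{\omega,h}-u^*=g_{\theta_0}(t)\,\big(T(\pi)-T(\pi^0)\big)(ht)+\sum_{j\ge3}\big(a_jg_{\theta_j}-g_{\theta_j^0}\big)+O(h^6). \tag{20}$$

The explicit terms lie in $\Pi_5g_{\theta_0}\oplus\bigoplus_{j\ge3}V(\theta_j,\theta_j^0)$. This is a space (3) with $2N-1$ nodes. By Lemmas 3.1 and 3.2, the norm of the sample vector bounds each component, uniformly on $\Omega$. So there are $c_1,c_2>0$, independent of $h$, with

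$$\|E(u_{\omega,h}-u^*)\|\ge c_1h^5\Big(\|T(\pi)-T(\pi^0)\|+\sum_{j\ge3}\max_I|a_jg_{\theta_j}-g_{\theta_j^0}|\Big)-c_2h^6 .$$

The bracket has a positive minimum on $\partial\Omega$. At $\omega^0$ the residual is $O(h^6)$ by (20). For small $h$ the residual therefore attains its minimum over $\Omega$ at an interior point. There the heights are positive, and the nodes are distinct with $\beta<0$.

If the residual vanished there, Lemma 3.1 would give $u_{\omega,h}=u^*$, and hence $U_\pi=U_{\pi^*}$. This is impossible for small $\Omega$, as the difference of the two values of $\beta$ shows.

Finally $\Phi_c$ has full rank at this point, so the optimal heights depend continuously on the nodes. The nodes therefore form a local minimizer of $r_c$. □

The enlarged model can be used to solve the classical problem itself.

**Theorem 6.2** *Let $m\ge8N+2$, and let $u^*$ have the form (1) with distinct nodes and nonzero heights. There is $\delta>0$, independent of the starting point, such that the following holds for $\|y-Eu^*\|\le\delta$. The function $r_c$ has a global minimizer, unique up to numbering. Almost surely, for all sufficiently large $k$, the undamped Gauss-Newton iteration for $G_c$ started at the iterate $x^k$ of Algorithm 5.1 converges to such a minimizer.*

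**Proof:** Put $x^*=x(u^*)$ and $y^*=Eu^*$. For $y=y^*$ the columns of $-DG_c(x^*)$ are the components of $a_jE(tg_{\theta_j})$ and $a_jE(t^2g_{\theta_j})$ orthogonal to the range of $\Phi_c(x^*)$. They are independent by Lemma 3.1. Hence the map

$$\Psi_y(x):=x-DG_c(x)^+G_c(x)$$

is smooth near $(x^*,y^*)$, with $\Psi_{y^*}(x^*)=x^*$ and $D\Psi_{y^*}(x^*)=0$.

There is thus a closed ball $B$ about $x^*$ which $\Psi_y$ maps contractively into itself for all $y$ near $y^*$. The fixed point is the only stationary point of $r_c$ in $B$.

By Lemma 5.2, for small $\delta$ every $x$ with $r(x)\le\delta^2$ lies in the interior of $B$ after renumbering. Since $r\le r_c$ and $r_c(x^*)\le\delta^2/2$, the global minimum of $r_c$ is attained, and up to numbering only at the fixed point.

By Theorem 5.1 ii), almost surely $r(x^k)\to\min r\le\delta^2/2$. So the renumbered iterates eventually lie in $B$. □

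The two data sets of Example 4 in [2] have $N=2$ and $m=57$ and $71$. As exact data they satisfy the hypotheses of Theorems 4.1, 5.1 and 6.2.

The results have three limitations. The noise thresholds and the bound for $1/\sigma$ come from compactness and are not explicit. The convergence proof for Algorithm 5.1 rests on the random trial and gives no bound on the number of iterations. Finally, the nodes range over all of $R^2$, and nothing is asserted for an iteration with bounds imposed on the widths.
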